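# PowerGuard: Order-Optimal Social Cost for Crowdsensing Auctions with Scale-Private Bids

Claude

*Autonomous unpublished manuscript*

Abstract—**The log score function of the BidGuard auction hires each user with probability proportional to a power of her new tasks per unit of bid. We ask what this rule costs, and whether any equally private mechanism can do better. Call a mechanism α-scale-private if changing one bid by a factor λ ≥ 1 changes the probability of any event by a factor of at most λ^α. Suppose that task sets are public, bids are arbitrary positive numbers, each task can be performed by between 2 and f users, and each user can perform at most K tasks. For every fixed α > 1, we prove that the best worst-case ratio of expected to optimal social cost is $\Theta\big(f^{1/\alpha}\min\{f,H_K\}^{1-1/\alpha}\big)$, where $H_K$ is the K-th harmonic number and the constants depend only on α. A truthful, polynomial-time variant of the log score attains this ratio. The lower bound holds even for mechanisms that have unlimited computing power and ignore incentives.**

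## I. Introduction

A crowdsensing platform buys sensing tasks from smartphone users through a reverse auction. Choosing the cheapest users who cover all tasks is a weighted set cover problem, and announcing the winners leaks information about the bids. BidGuard, due to Lin et al. [1], limits this leakage by randomizing the greedy set cover algorithm with a linear or a logarithmic score function.

The log score has a structure that seems to have gone unnoticed. If user $i$ bids $b_i$ and can perform $d_i$ uncovered tasks, she is chosen with probability proportional to $(d_i/b_i)^\beta$, where the privacy parameters determine $\beta$. As $\beta\to\infty$, this becomes Chvátal's greedy algorithm [2], with ratio $H_K$. At $\beta=1$, it is a version of Pitt's randomized algorithm [3], with ratio $f$, the largest number of users able to perform one task. What happens in between? Could another score function, or an entirely different mechanism, be cheaper at the same level of privacy?

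We answer both questions for the kind of privacy that the log score naturally provides, in which bids are compared by their ratio. Task sets are public throughout, and bids may be any positive numbers. Our contributions are as follows.

- For every $\beta\ge1$, the log score has expected social cost at most $f^{1/\beta}H_K^{1-1/\beta}\,\mathcal{OPT}$. The bound $2^tH_K\mathcal{OPT}$ stated for it in [1] is incorrect (Section III-D).
- For every $\alpha>1$, we design PowerGuard, which is efficient, individually rational, truthful and $\alpha$-scale-private. Its ratio is at most $\frac{\alpha}{\alpha-1}f^{1/\alpha}\min\{f,H_K\}^{1-1/\alpha}$.
- Our main result is that, for every fixed $\alpha>1$ and all $f\ge2$ and $K\ge1$, no $\alpha$-scale-private mechanism improves on this ratio by more than a factor depending on $\alpha$. The benchmark is the integer optimum, and no complexity assumption is used.

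For example, let $\alpha=2$ and $f\ge H_K$. Bids within 10% of each other are then protected as under $0.2$-differential privacy, and the optimal ratio is $\Theta(\sqrt{fH_K})$. Without privacy, the logarithmic ratio for set cover is only a computational barrier. Under scale privacy with fixed $\alpha$, an exact set cover solver gains at most a constant factor in the worst case.

Section II reviews earlier work, and Section III sets up the model. Section IV presents PowerGuard, Section V proves the lower bound, and Section VI concludes.

## II. Related Work

BidGuard [1] was extended in [4]. Other bid-private crowdsensing auctions minimize the total payment [5] or handle an untrusted platform [6]. Huang and Kannan [7] made the exponential mechanism truthful, with an additive loss in welfare. Gupta et al. [8] introduced private greedy set cover, in a model that hides the elements rather than the costs.

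Scale privacy is metric differential privacy [9] for the distance $|\ln b-\ln b'|$. The closest work is by Epasto et al. [10], who study sampling proportionally to a power of the score under this distance. They treat a single selection and cardinality-constrained submodular maximization, but not covering. Our one-shot implementation uses the known equivalence between repeated exponential sampling and Gumbel noise [11], which has also been applied to spanning trees [12].

Kumabe and Yoshida [13] give set cover algorithms that are Lipschitz in the costs. They measure outputs in earth mover's distance, which does not bound likelihood ratios. Fleming and Yoshida [14] adapt PCP constructions to prove unconditional sensitivity lower bounds, including for $(1+\varepsilon)$-approximate vertex cover. We know of no earlier unconditional lower bound for private costs that grows with $K$ and matches an algorithm.

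Our lower bound borrows the biased long code from hardness of hypergraph covering [15], coordinatewise entropy coupling from Marton [16], and the packing argument from differential privacy [17]. The new step is a hierarchy of discounted "helper" users, which keeps the number of tasks small while leaking little information.

## III. Model and Problem Formulation

### A. System Model

There is a set $\mathcal T$ of tasks and a set $\mathcal U$ of users. User $i$ has a public task set $\Gamma_i\subseteq\mathcal T$ with $|\Gamma_i|\le K$ and a private cost $c_i>0$. She submits a bid $b_i>0$. Each task can be performed by at least two and at most $f$ users.

A mechanism always outputs a *cover*, that is, a set $\mathcal S\subseteq\mathcal U$ with $\bigcup_{i\in\mathcal S}\Gamma_i=\mathcal T$. A winner is paid $p_i$ and has utility $p_i-c_i$, while a loser has utility zero. Under truthful bids the social cost is $\sum_{i\in\mathcal S}b_i$, and $\mathcal{OPT}$ is its minimum over all covers. We write $H_K=\sum_{j\le K}1/j$ and $[n]=\{1,\dots,n\}$.

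### B. Threat Models

*Threats to Incentive:* A user may misreport her cost, but not her task set.

*Threats to Privacy:* The platform is trusted. It publishes the winners and delivers each payment privately. An adversary who targets user $i$ may know all other bids and see all other payments.

### C. Desired Properties

We require a polynomial number of operations on real numbers (*computational efficiency*) and nonnegative utility under truthful bidding (*individual rationality*). We also require that truthful bidding be optimal for every outcome of the random choices (*truthfulness*).

*Definition 3.1 (Scale Privacy):* Let $b'$ be obtained from $b$ by multiplying or dividing one bid by $\lambda\ge1$. A mechanism $\mathcal M$ is *$\alpha$-scale-private* if, for all such pairs and all events $\mathcal O$,
$$\Pr[\mathcal M(b')\in\mathcal O]\le\lambda^\alpha\Pr[\mathcal M(b)\in\mathcal O].$$
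It is *downward $\alpha$-private* if this holds whenever the bid is divided by $\lambda$.

On bids in $[1,B]$, scale privacy implies pure $(\alpha\ln B)$-differential privacy.

### D. Design Objective

We seek the least worst-case ratio of expected social cost to $\mathcal{OPT}$. Let $\mathrm{LOG}_\beta$ be the rule that repeatedly selects user $i$ with probability proportional to $(d_i/b_i)^\beta$, where $d_i$ counts her uncovered tasks. This is equation (3) of [1] with $\beta=\epsilon'/\ln2$. Two examples delimit the problem.

First, the ratio must depend on $f$. Take one task and $f$ users, of whom one bids $1$ and the rest bid $B$. Then $\mathrm{LOG}_\beta$ selects the cheap user with probability $B^\beta/(B^\beta+f-1)$, which tends to $0$ as $f$ grows. For $B>2^t$, this refutes the claim in Theorem 6 of [1] that the cost is at most $2^tH_K\mathcal{OPT}$ with probability at least $1-e^{-t}$.

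Second, no finite ratio is possible for $\alpha<1$. Take one task and two users who both bid $1$. One of them wins with probability at least $1/2$. If she bids $B$ instead, she still wins with probability at least $B^{-\alpha}/2$, so the ratio is at least $B^{1-\alpha}/2$. This is why we take $\alpha>1$. The small exponents used in the simulations of [1] are outside our scope.

## IV. PowerGuard: A Scale-Private Auction

### A. Design Rationale

We implement all rounds of $\mathrm{LOG}_\beta$ with a single exponential variable per user. Each bid is then used only once, so privacy does not degrade over the rounds. The exponential variable hides a decrease in a bid, and an additional Pareto factor hides an increase.

### B. Design of PowerGuard

**Algorithm 1: PowerGuard** (parameter $\alpha>1$)

1. Set $\beta=\alpha$ if $f>H_K$, and $\beta=1$ otherwise.
2. *Perturbation.* For each user, independently draw $\xi_i\sim\mathrm{Exp}(1)$ and $Z_i$ with $\Pr[Z_i>z]=z^{-\alpha}$ for $z\ge1$. Set $y_i=b_iZ_i\xi_i^{1/\beta}$.
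3. *Winner selection.* Run a race in which user $i$ starts with no credit and earns credit at rate $d_i^\beta$. When the credit of a user with $d_i>0$ reaches $y_i^\beta$, select her and update every $d_j$. Break ties by index, and stop when all tasks are covered.
4. *Payment determination.* For each winner $i$, rerun the race without ever selecting her. Let $\theta_i^\beta$ be her final credit in that race. Pay $p_i=\theta_i/(Z_i\xi_i^{1/\beta})$.

### C. Analysis of PowerGuard

**Theorem 1:** For every $\alpha>1$, PowerGuard is computationally efficient, individually rational and truthful. The sequence of winners, together with the payments to all users other than $i$, is $\alpha$-scale-private with respect to $b_i$. The expected social cost is at most
$$\frac{\alpha}{\alpha-1}\,f^{1/\alpha}\min\{f,H_K\}^{1-1/\alpha}\,\mathcal{OPT}.$$

*Proof:* There are at most $|\mathcal T|+1$ races, each with at most $|\mathcal T|$ selections, which gives efficiency.

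Every task has a second user, so $\theta_i$ is finite. It does not depend on $b_i$, and the two races agree until $i$ is selected. Hence $i$ wins if $y_i<\theta_i$ and loses if $y_i>\theta_i$. For fixed noise she therefore faces a price that does not depend on her bid, and she is hired when her bid is below it. This gives truthfulness and individual rationality.

The remaining claims are Lemmas 4.1 and 4.3 below. ■

*Lemma 4.1:* PowerGuard has the stated privacy.

*Proof:* The winners and the other payments depend on $(b_i,Z_i,\xi_i)$ only through $y_i$, so it suffices to consider $y_i$.

The density of $c\,\xi_i^{1/\beta}$ is $\beta c^{-\beta}y^{\beta-1}e^{-(y/c)^\beta}$. Dividing $c$ by $\lambda$ multiplies it by at most $\lambda^\beta\le\lambda^\alpha$. Conditioning on $Z_i$ thus handles a lowered bid.

The density of $cZ_i$ is $\alpha c^\alpha y^{-\alpha-1}\mathbf 1[y\ge c]$. Multiplying $c$ by $\lambda$ multiplies it by at most $\lambda^\alpha$. Conditioning on $\xi_i$ handles a raised bid. ■

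*Lemma 4.2:* For $\beta\ge1$ and any cover $\mathcal S^*$, the expected cost of $\mathrm{LOG}_\beta$ is at most $f^{1/\beta}H_K^{1-1/\beta}\sum_{j\in\mathcal S^*}b_j$.

*Proof:* Fix a round and condition on the past. Put $w_i=(d_i/b_i)^\beta$ and $W=\sum_iw_i$. For an uncovered task $\tau$, put $W_\tau=\sum_{i:\tau\in\Gamma_i}w_i$. Since $b_iw_i=d_iw_i^{1-1/\beta}$, the expected cost of the round is
$$\frac1W\sum_{\tau\text{ uncovered}}\ \sum_{i:\tau\in\Gamma_i}w_i^{1-1/\beta}\ \le\ \frac{f^{1/\beta}}W\sum_{\tau\text{ uncovered}}W_\tau^{1-1/\beta},$$
where the inequality follows from concavity.

For $j\in\mathcal S^*$ with $d_j>0$, let $\overline W_j$ be the average of $W_\tau$ over her uncovered tasks. By concavity and the identity $d_j=b_jw_j^{1/\beta}$, these tasks contribute at most
$$\frac{f^{1/\beta}}W\,d_j\overline W_j^{\,1-1/\beta}=f^{1/\beta}\,b_j\Big(\frac{w_j}W\Big)^{1/\beta}\Big(\frac{\overline W_j}W\Big)^{1-1/\beta}.\tag{1}$$

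Here $w_j/W$ is the probability that $j$ is selected in this round. Its sum over all rounds has expectation at most $1$. The quantity $\overline W_j/W$ is the expected fraction of her remaining tasks that this round covers. The realized fractions sum to at most $H_K$, so its sum has expectation at most $H_K$.

Apply Hölder's inequality jointly over rounds and randomness. The expected sum of (1) is then at most $f^{1/\beta}b_jH_K^{1-1/\beta}$. Summing over $j\in\mathcal S^*$ accounts for every task. ■

*Lemma 4.3:* PowerGuard has the stated social cost.

*Proof:* Condition on all $Z_i$. By memorylessness of $\xi_i$, user $i$ is selected at rate $(d_i/(b_iZ_i))^\beta$. So the race is exactly $\mathrm{LOG}_\beta$ on the bids $b_iZ_i$. Apply Lemma 4.2 to these bids, with $\mathcal S^*$ optimal for $b$. The claim follows from $Z_i\ge1$, $\mathbb EZ_i=\alpha/(\alpha-1)$ and the choice of $\beta$. ■

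*Remarks:* With all $Z_i=1$, the race is $\mathrm{LOG}_\beta$ itself. The first part of Lemma 4.1 therefore shows that $\mathrm{LOG}_\beta$ is downward $\beta$-private.

## V. Performance Limits

**Theorem 2:** For every $\alpha\ge1$ there is $c_\alpha>0$ with the following property. For all $f\ge2$ and $K\ge1$, there is a system with at most $K$ tasks, each performable by between $2$ and $f$ users, on which every mechanism with a downward $\alpha$-private winner set has, for some bids, expected social cost at least
$$c_\alpha\,f^{1/\alpha}\min\{f,H_K\}^{1-1/\alpha}\,\mathcal{OPT}.$$

### A. Proof Rationale

We build a system with $e^{O(t)}$ tasks, $O(t)$ users per task, and many planted covers. Each planted cover contains its own *key* user, and every cover without a key has list price above $t$. Discounting one planted cover brings its price down to $O(1)$. The discounts are too small for a private mechanism to find the right key, which gives a ratio of $\Omega(t)$. Replicating each user $\Theta(f/t)$ times then gains a further factor of $(f/t)^{1/\alpha}$.

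Throughout, $t$ is a sufficiently large power of $4$ and $m=t^{3/2}$. Elements of $[m]$ are called *points*.

### B. Two Combinatorial Lemmas

*Lemma 5.1:* Let $n,s,D,r$ be positive integers with $s\le n$ and $n(16s/D)^{r/4}<1$. Then there are maps $h_1,\dots,h_r:[n]\to[D]$ with the following property. For all $L\subseteq[n]$ with $|L|\le s$ and all $W\subseteq[r]\times[D]$ with $|W|\le rs/4$, there is $a\in[r]$ such that fewer than $s/2$ elements $x\in L$ satisfy $(a,h_a(x))\in W$.

*Proof:* It suffices to treat $|L|=s$. Choose the maps at random and reveal their $rs$ values on $L$ in order. Each value repeats an earlier value of the same map with conditional probability at most $s/D$. So at least $rs/4$ repeats occur with probability at most $2^{rs}(s/D)^{rs/4}=(16s/D)^{rs/4}$.

By a union bound over at most $n^s$ sets $L$, some choice of maps has fewer than $rs/4$ repeats on every $L$. Then fewer than $|W|+rs/4\le rs/2$ pairs $(a,x)$ land in $W$. Average over $a$. ■

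Let $\mu$ be the law of a random subset of $[m]$ that contains each point independently with probability $\eta=4/t$. The next lemma says that any half of all subsets can cover everything except a short list of points, and can do so in many ways.

*Lemma 5.2:* There are an absolute constant $C_1$ and distributions $R_U$, for $U\subseteq[m]$, on $2t$-tuples of subsets of $[m]$, such that:

(a) the union of a tuple drawn from $R_U$ always contains $[m]\setminus U$;

(b) for every family $\mathcal A$ with $\mu(\mathcal A)\ge1/2$, there is $L\subseteq[m]$ with $|L|\le8t$ such that, for every $U\supseteq L$, all $2t$ subsets lie in $\mathcal A$ with $R_U$-probability at least $e^{-C_1t}$.

*Proof:* Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli case. View a tuple as a $2t\times m$ binary matrix whose rows form two groups of size $t$.

*Column laws.* For $\pi\in[0,1]^{2t}$, let $\mathrm{Ind}(\pi)$ be the law of a column of independent bits with means $\pi_i$. Let $q_a$ be the probability that group $a\in\{1,2\}$ is all zero.

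If $q_1,q_2\le1/2$, define $\mathrm{Cov}(\pi)$ as follows. With probabilities $q_1$, $q_2$ and $1-q_1-q_2$, declare that only group 1, only group 2, or neither group is zero. Draw each nonzero group independently from its product law conditioned on being nonzero. The column is never zero, and each group on its own still has its product law.

Let $R_U$ have independent columns, with law $\mathrm{Ind}(\eta)$ on $U$ and $\mathrm{Cov}(\eta)$ elsewhere. Here $\eta$ denotes the constant vector, for which $q_1=q_2=q:=(1-\eta)^t\in[e^{-5},e^{-4}]$. This gives (a).

We claim that, for an absolute constant $C_0\ge1$,
$$\mathrm{KL}\big(\mathrm{Cov}(\pi)\,\|\,\mathrm{Cov}(\eta)\big)\le C_0\sum_i\mathrm{kl}(\pi_i\|\eta).\tag{2}$$
Let $\Delta_a$ be the relative entropy between the two laws of group $a$, each conditioned on being nonzero. By the chain rule,
$$\sum_i\mathrm{kl}(\pi_i\|\eta)=\sum_a\mathrm{kl}(q_a\|q)+\sum_a(1-q_a)\Delta_a.$$
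The left side of (2) equals $\sum_a(1-q_a)\Delta_a$ plus the relative entropy of $(q_1,q_2,1-q_1-q_2)$ from $(q,q,1-2q)$. The latter is at most the $\chi^2$ divergence, and hence at most $\big(\frac1q+\frac2{1-2q}\big)\sum_a(q_a-q)^2$. Pinsker's inequality now gives (2).

*The list.* Let $\nu=\mu(\cdot\mid\mathcal A)$, so that $\mathrm{KL}(\nu\|\mu)\le\ln2<1$. For $X\sim\nu$, let $\pi(x)$ be the conditional probability that $x\in X$ given $X\cap[x-1]$. The chain rule gives
$$\sum_x\mathbb E\,\mathrm{kl}(\pi(x)\|\eta)\le1.\tag{3}$$
If $\pi(x)<\eta/2$, then $\mathrm{kl}(\pi(x)\|\eta)\ge(\eta-\pi(x))^2/(2\eta)\ge1/(2t)$. Hence $\sum_x\Pr[\pi(x)<\eta/2]\le2t$. Let $L$ be the set of points for which this probability exceeds $1/4$. Then $|L|\le8t$.

*The coupling.* Fix $U\supseteq L$ and generate a matrix column by column. At column $x$, let $\pi_i$ be the value of $\pi(x)$ determined by the earlier entries of row $i$. Call $x$ a *failure* if $x\notin U$ and $\max(q_1,q_2)>1/2$. Draw the column from $\mathrm{Ind}(\pi)$ if $x\in U$ or $x$ is a failure, and from $\mathrm{Cov}(\pi)$ otherwise. Call the resulting law $\widetilde P$.

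Under $\widetilde P$, the rows within each group are independent samples from $\nu$. In particular, all rows lie in $\mathcal A$. For $x\notin L$, Hoeffding's inequality shows that, except with probability $e^{-t/8}$, at least half the rows of a given group have $\pi_i\ge2/t$. In that case $q_a\le1/e$. So some failure occurs with probability at most $2me^{-t/8}\le1/2$.

Let $P$ follow $\widetilde P$ before the first failure, and draw that column and all later ones as in $R_U$. Let $G$ be the event that all rows lie in $\mathcal A$. Then $P(G)\ge1/2$. By the chain rule, (2) and (3), we have $\mathrm{KL}(P\|R_U)\le2C_0t$. Data processing gives
$$P(G)\ln\frac1{R_U(G)}\le\mathrm{KL}(P\|R_U)+\ln2,$$
which proves (b). ■

### C. Construction of the System

Taking $U=L$ for every possible list would need $e^{\Theta(t\log t)}$ tasks, which is too many. We instead cover most of each list with helper users, halving the list at every level. Deeper levels receive larger discounts but use fewer helpers per point, so the product of the discounts stays small.

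*Lemma 5.3:* For every $\gamma\in(0,1]$ there is $C$ such that the following exist for all large $t$. There is a set $V$ of users, each with a label $\Lambda(v)\subseteq[m]$, a list price $u(v)>0$ and a discount $\rho(v)\ge1$. There is also a family $\mathcal E$ of at most $e^{Ct}$ subsets of $V$. They satisfy:

(a) each $E\in\mathcal E$ has at most $18t$ users, whose labels cover all but at most $t$ points;

(b) every $S\subseteq V$ of total list price $u(S)\le t$ is disjoint from some $E\in\mathcal E$;

(c) for each point $x$, the set $V_x=\{v:x\in\Lambda(v)\}$ satisfies
$$\sum_{v\in V_x}\frac{u(v)}{\rho(v)}\le17,\qquad u(V_x)\le16+4\log_2t,\qquad\prod_{v\in V_x}\rho(v)\le t^\gamma.$$

*Proof:* *Ordinary users.* For each $X\subseteq[m]$ with $|X|\le16\sqrt t$, create a user with label $X$, list price $4t\mu(X)$ and discount $1$. Since $\eta m=4\sqrt t$, Markov's inequality shows that these sets have $\mu$-measure at least $3/4$.

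*Helpers.* Let $A=\lceil40/\gamma\rceil$ and $J=\lceil\log_2\log_2t\rceil$. For $j\in[J]$, put
$$s_j=\frac{16t}{2^j},\qquad D_j=16s_j2^{Aj^3},\qquad r_j=\Big\lfloor\frac{6\log_2t}{Aj^3}\Big\rfloor+1.$$
Lemma 5.1 applies to $(m,s_j,D_j,r_j)$ and gives maps $h_{j,a}$. For each $(a,\ell)\in[r_j]\times[D_j]$, create a helper $(j,a,\ell)$ with label $h_{j,a}^{-1}(\ell)$, list price $2^j/r_j$ and discount $4^j$. In total, $|V|=e^{o(t)}$.

*Proof of (c).* The ordinary users in $V_x$ have total price at most $4t\eta=16$. Level $j$ contributes exactly $r_j$ helpers to $V_x$, with total list price $2^j$ and total discounted price $2^{-j}$. This gives the first two bounds. For the third, when $t$ is large,
$$\log_2\prod_{v\in V_x}\rho(v)=\sum_j2jr_j\le\frac{20}A\log_2t+J(J+1)\le\gamma\log_2t.$$

*The family $\mathcal E$.* A *patch* consists of a set $F$ of at most $8t/2^J$ points and, for each level $j$, at most $s_j$ helpers $(j,a_j,\cdot)$ with a common index $a_j$. Its *region* is the union of $F$ and the labels of its helpers. The number of patches is at most
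$$(m+1)^{8t/\log_2t}\prod_jr_j\Big(\frac{eD_j}{s_j}\Big)^{s_j}=e^{O(At)},$$
because $\sum_jj^32^{-j}$ converges and $\prod_jr_j=e^{o(t)}$.

For each patch, with region $U$, draw $\lceil|V|e^{C_1t}\rceil$ independent tuples from $R_U$. Whenever a tuple consists of ordinary users, add to $\mathcal E$ the set formed by these users and the helpers of the patch. Then $|\mathcal E|\le e^{Ct}$ for a suitable $C$. Each member has at most $2t+\sum_js_j\le18t$ users, and its labels cover every point outside $F$. This proves (a).

*Proof of (b).* Fix $S$ with $u(S)\le t$. The ordinary users outside $S$ form a family $\mathcal A$ with $\mu(\mathcal A)\ge1/2$. Let $L_0$ be its list from Lemma 5.2, so that $|L_0|\le s_1$.

Suppose that $|L_{j-1}|\le s_j$. The set $S$ contains at most $tr_j/2^j\le r_js_j/4$ helpers of level $j$. By Lemma 5.1, there is an index $a_j$ for which
$$L_j=\{x\in L_{j-1}:(j,a_j,h_{j,a_j}(x))\in S\}$$
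has size at most $s_j/2$. Choose the helpers $(j,a_j,h_{j,a_j}(x))$ for $x\in L_{j-1}\setminus L_j$, and after the last level set $F=L_J$. This is a patch whose helpers avoid $S$ and whose region contains $L_0$.

By Lemma 5.2, each tuple drawn for this patch yields a member of $\mathcal E$ disjoint from $S$ with probability at least $e^{-C_1t}$. All of them fail with probability at most $e^{-|V|}$. A union bound over at most $2^{|V|}$ sets $S$ shows that some outcome satisfies (b). ■

Now fix $\alpha$, and put $h=2\lceil\alpha\rceil+1$, $N=16h$ and $Q=t^h$. Let $C$ be the constant of Lemma 5.3 for $\gamma=1/N$.

*Lemma 5.4:* For large $t$, there is a system with at most $e^{CNt}$ tasks, each performable by at most $f_0=(18N+4)t$ users. It has list prices $u$, discounts $\rho$ and covers $P_1,\dots,P_Q$ such that:

(a) $\sum_{v\in P_k}u(v)/\rho(v)\le18N$ and $\prod_{v\in P_k}\rho(v)\le t^2$ for every $k$;

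(b) every cover $S$ satisfies $u(S\setminus P_k)\le t/2$ for at most one $k$.

*Proof:* Take $N$ disjoint copies of $V$, called blocks. Add $Q$ key users, each with list price $t$ and discount $t$. Lemma 5.1 applies to $(Q,4t,m,N)$, because $Q(64t/m)^{N/4}=(64^4/t)^h<1$. Let $\phi_1,\dots,\phi_N:[Q]\to[m]$ be the resulting maps.

Create one task for each $(E_1,\dots,E_N)\in\mathcal E^N$. It can be performed by the users of $E_a$ in block $a$, for every $a$. It can also be performed by key $k$ if, for every $a$, the point $\phi_a(k)$ is missed by all labels of $E_a$.

At most $Nt$ pairs $(a,x)$ are missed in this way. If $4t$ keys could perform the task, they would contradict Lemma 5.1. So the task has at most $f_0$ users.

Let $P_k$ consist of key $k$ and the set $V_{\phi_a(k)}$ in each block $a$. By the definition of the tasks, $P_k$ is a cover. Lemma 5.3(c) gives (a).

For (b), let $S$ be a cover with $u(S\setminus P_k)\le t/2$. Then $S$ contains no key other than $k$. If it did not contain $k$ either, we would have
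$$u(S)\le t/2+N(16+4\log_2t)\le t.$$
Lemma 5.3(b) would then give, in each block, a set $E_a$ disjoint from $S$, and the corresponding task would be uncovered. So $k$ is the unique key in $S$. ■

### D. Evaluation of Social Cost

The last lemma shows that a private mechanism cannot reliably find the cheap member of a group of interchangeable users.

*Lemma 5.5:* For every integer $g\ge2$, there are a number $\kappa\ge g^{1/\alpha}/8$ and a finitely supported random variable $z\ge1$ such that:

(a) the minimum of $g$ independent copies of $z$ has mean at most $4$;

(b) if one user bids a fixed multiple of $z$ and all other bids are fixed, then every downward $\alpha$-private mechanism satisfies
$$\mathbb E\big[z\cdot\mathbf 1[\text{she wins}]\big]\ge\frac\kappa2\Pr[\text{she wins}].$$

*Proof:* If $g<4$, take $z=\kappa=1$. Otherwise, let $\kappa$ be the largest power of $2$ with $\kappa^\alpha\le g/4$. Let $z$ take each power of $2$ in $[1,\kappa)$ with probability $1/g$, and the value $\kappa$ with the remaining probability, which is at least $3/4$.

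For $2^i\le\kappa$, the minimum is at least $2^i$ with probability $(1-i/g)^g\le e^{-i}$. Its mean is therefore at most $\sum_{i\ge0}(2/e)^i<4$.

Let $\psi$ be the user's winning probability when $z=\kappa$. Downward privacy gives
$$\Pr[\text{she wins and }z<\kappa]\le\sum_{i\ge0}\frac1g\Big(\frac\kappa{2^i}\Big)^\alpha\psi\le\frac\psi2\le\Pr[\text{she wins and }z=\kappa].$$
So at least half of her winning probability comes from $z=\kappa$, which proves (b). ■

*Proof of Theorem 2:* Put $\sigma=\min\{f,H_K\}$, and first suppose that $\sigma$ exceeds a large constant depending on $\alpha$. Let $t$ be the largest power of $4$ with
$$t\le\sigma/\max\{36N+8,\ 2CN\}.$$
Then $t=\Theta_\alpha(\sigma)$, $f_0\le f/2$ and $e^{CNt}\le K$.

Take the system of Lemma 5.4, and replace each user $v$ by $g=\lfloor f/f_0\rfloor\ge2$ copies $(v,i)$. Draw independent multipliers $z_{v,i}$ from Lemma 5.5. In the profile $b^0$, copy $(v,i)$ bids $u(v)z_{v,i}$. The profile $b^k$ is obtained from $b^0$ as follows: for each $v\in P_k$, divide the bid of one cheapest copy of $v$ by $\rho(v)$. By Lemmas 5.4(a) and 5.5(a),
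$$\mathbb E\,\mathcal{OPT}(b^k)\le72N.\tag{4}$$

Let $S$ be the set of original users with at least one winning copy. It is a cover of the original system. By Lemma 5.4(b), the events $G_k=\{u(S\setminus P_k)\le t/2\}$ are disjoint. Hence some $k$ has $\Pr_{b^0}[G_k]\le1/Q$, where the probability includes the multipliers.

For fixed multipliers, pass from $b^0$ to $b^k$ by lowering one bid at a time. Downward privacy and Lemma 5.4(a) give
$$\Pr_{b^k}[G_k]\le t^{2\alpha}/Q\le1/2.$$
Therefore $\mathbb E\,u(S\setminus P_k)\ge t/4$ under $b^k$.

For $v\notin P_k$, the multiplier $z_{v,i}$ affects only the bid of $(v,i)$ in $b^k$. Condition on all other multipliers and apply Lemma 5.5(b). The expected social cost under $b^k$ is then at least
$$\frac\kappa2\sum_{v\notin P_k}u(v)\sum_i\Pr[(v,i)\text{ wins}]\ \ge\ \frac\kappa2\,\mathbb E\,u(S\setminus P_k)\ \ge\ \frac{\kappa t}8.$$
By (4), some value of the multipliers gives a ratio of at least
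$$\frac{\kappa t}{576N}=\Omega_\alpha\big((f/t)^{1/\alpha}\,t\big)=\Omega_\alpha\big(f^{1/\alpha}\sigma^{1-1/\alpha}\big).$$

It remains to treat the case where $\sigma$ is bounded in terms of $\alpha$. Take one task and $f$ users, whose bids are independent copies of $z$ for $g=f$. By Lemma 5.5, the expected cost is at least $\kappa/2$ and the expected optimum is at most $4$. Some profile therefore has ratio at least $f^{1/\alpha}/64$, which suffices. ■

*Remarks:* Theorem 2 uses only downward privacy. For fixed $\beta\ge1$ and $f\ge H_K$, it therefore also shows that the unmodified rule $\mathrm{LOG}_\beta$ is order-optimal among downward $\beta$-private mechanisms. The hard instances use a bid range that grows with $f$ and $K$. The theorem makes no claim for a fixed bid range or for approximate privacy.

## VI. Conclusion

For every fixed $\alpha>1$, with public task sets and unrestricted positive bids, the optimal ratio of an $\alpha$-scale-private crowdsensing auction is $\Theta\big(f^{1/\alpha}\min\{f,H_K\}^{1-1/\alpha}\big)$. A variant of BidGuard's log score attains it truthfully and efficiently. No other score function, and no amount of computation, improves the order. The optimal dependence on $\alpha$ remains open, in particular when $\alpha$ grows with $K$.
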